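# How much of an image must be deleted to remove its pervasive noise?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor factor adjustment learns a subspace from training images and deletes it from each test image. A larger subspace removes more pervasive noise, but it also removes more class-specific signal. This paper determines the trade-off. In a Gaussian Tucker factor model of any order, we find the minimax amount of pervasive noise that survives the deletion of $m$ directions, with the sharp asymptotic constant and uniformly in $m$. The answer is a staircase with one step for each tensor mode. For $n$ training images of size $p\times p$, the usual adjustment leaves energy of order $p/n$, however strong the factors are. Enlarging its ranks cannot improve this order unless almost the whole image is deleted. A different subspace, of dimension $O(p)$, leaves only order $p^2/(n\lambda)^2$, where $\lambda$ is the factor strength. The lower bound rests on a higher-order information inequality that controls every eigenvalue of a posterior second moment matrix.

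**KEYWORDS** factor adjustment, image classification, minimax lower bound, tensor factor model

## 1 | INTRODUCTION

Images and videos often contain strong patterns that are shared by all classes and conceal the differences between them. Li et al. (2024) model these patterns by a Tucker decomposition. They estimate the loading matrices on a training sample, regress each test image on the estimates and classify the residual. In their synthetic experiments, this performs about as well as classifying images that never contained pervasive noise.

The loadings are estimated, so some pervasive noise leaks into the residual. One can delete more directions to catch it, at the expense of the class-specific signal. This raises a question: if $m$ directions may be deleted, which should they be, and how much pervasive noise must remain?

Existing optimality theory addresses estimation at the true rank. Minimax rates for loading spaces are given by Zhang and Xia (2018) and Han et al. (2024). Agterberg and Zhang (2024) prove efficiency for rows of the loadings, and Azaïs et al. (2026) obtain the sharp constant for the direction of a rank-one tensor. For vector data, Reiß and Wahl (2020) bound the reconstruction error of principal component analysis (PCA), Wahl (2020) gives information inequalities for eigenspaces, and Aimoldin et al. (2026) study minimax limits for removing an estimated shift. These results do not say how well a much larger subspace can capture a tensor signal. The closest construction is that of Freeman (2022), who differences a panel along every mode and obtains a remainder bounded by a product of estimation errors. It corresponds to the last step of our staircase.

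In this paper, we solve the problem for every $m$. We define an explicit sequence $c_1\ge\dots\ge c_N$, where $N$ is the number of pixels, and show that the minimax leak is asymptotic to $\sum_{j>m}c_j$. The lower bound is nonasymptotic and covers all subspaces, with or without tensor structure. It builds on the higher-order scores of Bhattacharyya (1946) in the Bayesian form of Van Trees (1968); see Bonhomme et al. (2024) for their use in orthogonalisation. The main technical step shows that the posterior Gram matrix of these scores is close to the identity in operator norm, although its dimension is of order $N$.

### 1.1 | Notations and definitions

Tensors have $D$ modes of sizes $p_1,\dots,p_D$, and the ranks are $r_d<p_d$. Put
$$p=\max_d p_d,\quad N=\prod_d p_d,\quad r=\prod_d r_d,\quad q_d=p_d-r_d,\quad q_J=\prod_{d\in J}q_d$$
for $J\subseteq[D]=\{1,\dots,D\}$. The vectorisation of $\mathcal X$ is $x$, and its mode-$d$ matricisation is $\mathcal X^{(d)}$. Kronecker factors are always placed in the order of their modes. For matrices $U_1,\dots,U_D$, we write $U=\bigotimes_dU_d$, $U_J=\bigotimes_{d\in J}U_d$ and $U_{-d}=\bigotimes_{e\ne d}U_e$.

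The partial trace $\operatorname{tr}_{-d}$ is the linear map that sends $xy^\top$ to $\mathcal X^{(d)}\mathcal Y^{(d)\top}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C$ depend only on $D$, the ranks and the number $\kappa$ below. We write $Y=O_L(a)$ if $(\mathbb E\|Y\|^\ell)^{1/\ell}\le C_\ell\,a$ for every $\ell\ge1$.

## 2 | OPTIMAL ADJUSTMENT IN THE TENSOR FACTOR MODEL

### 2.1 | Model setup

We use the model behind the synthetic experiments of Li et al. (2024):
$$\mathcal X_i=\mathcal G_i\times_1U_1\cdots\times_DU_D+\mathcal S_i+\mathcal W_i,\qquad i=0,1,\dots,n. \tag{1}$$
The matrices $U_d\in\mathbb R^{p_d\times r_d}$ have orthonormal columns, $\mathcal S_i$ is the class-specific component, and the $\mathcal W_i$ have independent $N(0,1)$ entries. Images $1,\dots,n$, with $n\ge r$, form the training sample. Their cores, specific components and labels are deterministic. Image $0$ is a test image. Its core, specific component and label are random and independent of all the noise. Put $\Omega=\mathbb Eg_0g_0^\top$.

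Fix an $r\times r$ matrix $\Gamma$ with $\kappa^{-1}\lambda^2I\preceq\Gamma\preceq\kappa\lambda^2I$, and set
$$\Gamma_d=\operatorname{tr}_{-d}\Gamma,\qquad \nu=n\lambda^2,\qquad \epsilon=p/\nu .$$
For $\delta\ge\epsilon^{1/4}$, let $\Theta$ be the set of parameters, with arbitrary loadings, that satisfy
$$\Big\|\frac1n\sum_{i=1}^ng_ig_i^\top-\Gamma\Big\|\le\delta\lambda^2,\qquad \|\Omega-\Gamma\|\le\delta\lambda^2,\qquad \sum_{i=1}^n\|s_i\|^2+\Big\|\sum_{i=1}^ns_ig_i^\top\Big\|\le\delta\sqrt{p\nu}. \tag{2}$$
The last condition says that the specific signals are weak. For example, draw independent centred cores, independently of specific components with $\|s_i\|\le b$. If $b^2=o(p)$ and $nb^4=o(p\lambda^2)$, the condition holds with probability tending to one for some $\delta\to0$.

An *adjustment with budget $m$* is an orthogonal projection $\hat Q$ on $\mathbb R^N$ of rank at most $m$. It is computed from the training sample and may be randomised. The adjusted test image is $(I-\hat Q)x_0$, and the pervasive energy left in it is
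$$\operatorname{Leak}(\hat Q)=\mathbb E\|(I-\hat Q)Ug_0\|^2=\mathbb E\operatorname{tr}\big[(I-\hat Q)U\Omega U^\top\big].$$
The adjustment of Li et al. is $\bigotimes_d\hat U_d\hat U_d^\top$ and has budget $r$.

Asymptotic statements refer to the regime
$$p\to\infty,\qquad \min_dp_d\ge p/\kappa,\qquad \lambda\to\infty,\qquad \epsilon\to0,\qquad \delta\to0, \tag{3}$$
with $D$, $\kappa$ and the ranks fixed. The sample size may stay bounded. The usual strong-factor normalisation corresponds to $\lambda^2\asymp N$.

### 2.2 | The leak spectrum

For $J\subseteq[D]$, define a symmetric matrix $M_J$ on $\bigotimes_{d\notin J}\mathbb R^{r_d}$ by
$$v^\top M_Jv=\operatorname{tr}\Big[\Big(\bigotimes_{d\in J}(n\Gamma_d)^{-1}\otimes vv^\top\Big)\Gamma\Big]. \tag{4}$$
Thus $M_\emptyset=\Gamma$, and $M_{[D]}$ is a scalar. All eigenvalues of $M_J$ are of order $\lambda^2\nu^{-|J|}$, and
$$\operatorname{tr}M_{\{d\}}=\operatorname{tr}\big[(n\Gamma_d)^{-1}\Gamma_d\big]=r_d/n. \tag{5}$$
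The *leak spectrum* $c_1\ge\dots\ge c_N$ consists of the eigenvalues of
$$\Sigma_0=\bigoplus_{J\subseteq[D]}I_{q_J}\otimes M_J .$$
We write $F(m)=\sum_{j>m}c_j$.

### 2.3 | Layered adjustment

The following procedure needs the ranks, but not $\Gamma$.

1. Compute pilot projections $\tilde\Pi_d$ of rank $r_d$ by least squares, that is, by maximising $\sum_i\|(\bigotimes_d\tilde\Pi_d)x_i\|^2$. If $n\lambda^4/N\to\infty$, one may instead use the leading eigenspaces of $\sum_i\mathcal X_i^{(d)}\mathcal X_i^{(d)\top}$, as in Li et al. The whole procedure then runs in polynomial time.

2. Let $\hat U_d$ contain the $r_d$ leading eigenvectors of $\sum_i\mathcal X_i^{(d)}\tilde\Pi_{-d}\mathcal X_i^{(d)\top}$. This is one step of projected estimation (De Lathauwer et al., 2000; Yu et al., 2022). Put $\hat\Pi_d=\hat U_d\hat U_d^\top$ and $\hat\Pi_d^\perp=I-\hat\Pi_d$.

3. Compute $\hat M_J$ from (4) with $\hat\Gamma=n^{-1}\sum_i\hat U^\top x_ix_i^\top\hat U$, using pseudoinverses if needed. Each vector $v$ of an orthonormal eigenbasis of $\hat M_J$ defines a *layer* of dimension $q_J$, with projection
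$$\hat Q_{J,v}=\bigotimes_{d\in J}\hat\Pi_d^\perp\otimes\big(\hat U_{J^c}vv^\top\hat U_{J^c}^\top\big).$$
The layers form an orthogonal decomposition of $\mathbb R^N$.

4. Sort the layers by increasing $|J|$, and then by decreasing eigenvalue. Delete them in this order until $m$ dimensions are used, taking a uniformly random subspace of the last layer. Call the resulting projection $\hat Q_m$.

The blocks indexed by $J$ are familiar from Tucker geometry (Koch & Lubich, 2010; Hasegawa, 2026). At the budgets $m_k=\sum_{|J|\le k}q_J\prod_{d\notin J}r_d\asymp p^k$, the procedure reduces to
$$\hat Q_{m_k}=\sum_{|J|\le k}\ \bigotimes_{d\in J}\hat\Pi_d^\perp\otimes\bigotimes_{d\notin J}\hat\Pi_d .$$

### 2.4 | Theoretical results

The proofs of the three theorems are in the appendices.

**Theorem 1 (Lower bound for every subspace).** *For all dimensions, all $n\ge r$, all $\lambda>0$ and every adjustment $\hat Q$ with budget $m<N$,*
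$$\sup_\Theta\operatorname{Leak}(\hat Q)\ge(1-C\epsilon^{1/4})\,F(m).$$

The error is relative and uniform in $m$, although $F$ ranges from order $\lambda^2$ down to order $\lambda^2\nu^{-D}$. The bound also applies to any estimate of $Ug_0$ that lies in a learned $m$-dimensional subspace. An example is an autoencoder with an arbitrary encoder and a linear output layer of width $m$.

**Theorem 2 (Optimality of layered adjustment).** *Under (3),*
$$\sup_\Theta\ \max_{0\le m<N}\Big|\frac{\operatorname{Leak}(\hat Q_m)}{F(m)}-1\Big|\to0 .$$
*Hence the minimax leak is $(1+o(1))F(m)$, uniformly in $m$. If $p\lambda^2/N\to\infty$, the same holds when $\hat U_d$ is the mode-wise PCA estimator without the projection step.*

The function $F$ is convex and piecewise linear, and on logarithmic scales it is a staircase. For $k<D$, its definition gives
$$F(m)\sim F(m_k)\asymp\lambda^2\epsilon^{k+1}\qquad\text{whenever } m_k\le m=o(p^{k+1}).$$
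Extra deletion is therefore asymptotically useless until the budget reaches the next power of $p$. There the leak falls by a factor of order $\epsilon$, or to zero at $m=N$.

By (5), the first plateau is
$$F(r)\sim\frac1n\sum_{d=1}^Dr_d(p_d-r_d), \tag{6}$$
which does not depend on the strength or covariance of the factors. With strong factors, the adjustment of Li et al. attains (6). It is thus asymptotically optimal among all adjustments with budget $o(p)$. The next result shows that larger ranks do not lead to the second plateau.

**Theorem 3 (Limits of rank enlargement).** *Let $\hat Q$ be a Kronecker product of $D$ data-dependent projections, of ranks at most $k_1,\dots,k_D$. Then*
$$\sup_\Theta\operatorname{Leak}(\hat Q)\ge\frac1n\sum_{d=1}^Dr_d(q_d-k_d)_+-C\epsilon^{1/4}\frac pn .$$

Under (3), such an adjustment has leak $o(p/n)$ only if $k_d/p_d\to1$ for every $d$, which is a budget of $(1-o(1))N$. For $D\ge2$, layered adjustment achieves $O(\epsilon p/n)$ with budget $O(p)$.

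## 3 | CONSEQUENCES FOR IMAGE CLASSIFICATION

For grey-scale images, $D=2$ and $m_1=r_1p_2+r_2p_1-r_1r_2$. The optimal procedure at this budget has two phases.

**Training phase.** Estimate $\hat\Pi_1$ and $\hat\Pi_2$ as in Section 2.3.

**Testing phase.** Replace the test image by $(I-\hat\Pi_1)\mathcal X_0(I-\hat\Pi_2)$.

The usual residual is $\mathcal X_0-\hat\Pi_1\mathcal X_0\hat\Pi_2$. When $\Gamma=\lambda^2I$, the change of residual takes the asymptotic leak
$$\text{from}\quad\frac{r_1q_1+r_2q_2}{n}\quad\text{to}\quad\frac{q_1q_2}{n^2\lambda^2}.$$

We next weigh leak against lost signal, for general $D$. Refill the deleted directions with independent standard Gaussian noise $w'$, giving $y=(I-\hat Q)x_0+\hat Qw'$. Given the training sample, $\hat Q$, $g_0$, $s_0$ and the label, $y$ has law $N(s_0+b,I)$ with
$$b=(I-\hat Q)Ug_0-\hat Qs_0 .$$
The clean image $s_0+w_0$ has law $N(s_0,I)$. The expected Kullback–Leibler divergence between the two laws is $\mathcal K(\hat Q)=\mathbb E\|b\|^2/2$. By Pinsker's inequality, the error rates of any classifier on $y$ and on the clean image differ by at most $\sqrt{\mathcal K/2}$. This holds even if the classifier depends on the training sample and $g_0$ depends on the label.

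Suppose that $\mathbb Es_0s_0^\top=\tau I$, as for a one-pixel lesion at a uniformly random position. The two parts of $b$ are orthogonal, so
$$2\mathcal K(\hat Q)=\operatorname{Leak}(\hat Q)+\tau\,\mathbb E\operatorname{rank}\hat Q. \tag{7}$$

**Corollary 1 (Distance to the clean image).** *Under (3), with $\nu^{-D}\le\tau\le1$,*
$$\inf_{\hat Q}\sup_\Theta\mathcal K(\hat Q)=\frac{1+o(1)}2\sum_{j=1}^N\min(c_j,\tau),$$
*where the rank of $\hat Q$ is unrestricted and may depend on the data.*

Consider lesions with energy of order one, so that $\tau\asymp1/N$. The sum is then of order $\sum_{k=0}^D\min(\lambda^2\epsilon^k,p^{k-D})$. Within (3), vanishing divergence is therefore attainable if and only if
$$n\gg p\,\lambda^{2/D-2}.$$
For grey-scale images, this reads $n\gg p/\lambda$. A Kronecker adjustment with prescribed ranks needs $n\gg p$ at every factor strength. Indeed, (7) forces $\prod_dk_d=o(N)$, and Theorem 3 then gives a leak of order at least $p/n$.

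## 4 | CONCLUSION AND DISCUSSION

The leak spectrum gives the exact asymptotic trade-off between deleted dimensions and surviving pervasive noise. The usual tensor factor adjustment is optimal for budgets $o(p)$. The lower plateaus are reached by deleting layers, and enlarging the ranks does not reach them at any budget $o(N)$.

The results assume fixed ranks and Gaussian white noise, and the upper bound assumes weak specific components. They concern subspaces learned before the test image is seen. A method that refits the loadings on each test image is not covered and may do better. Finally, $\mathcal K$ protects all classifiers at once. A particular network may be much less sensitive to the leak, and we report no experiments on this point.

## APPENDIX A | PROOFS OF THE LOWER BOUNDS

We may assume that $\epsilon$ is below a small constant, since otherwise Theorems 1 and 3 are trivial for large $C$.

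### A.1 | The prior

Take $s_i=0$ for $1\le i\le n$, and fix cores with $n^{-1}\sum_ig_ig_i^\top=\Gamma=\mathbb Eg_0g_0^\top$. Let $B_d\in\mathbb R^{q_d\times r_d}$ have independent $N(0,\sigma^2)$ entries, with $\sigma^2=(p\nu)^{-1/2}$. Put
$$V_d=\begin{pmatrix}I\\B_d\end{pmatrix},\qquad x_i=Vg_i+w_i,\qquad \beta=\max_d\|B_d\|=O_L(\sigma\sqrt p)=O_L(\epsilon^{1/4}).$$
This is model (1) with $U_d=V_d(V_d^\top V_d)^{-1/2}$ and cores $(V^\top V)^{1/2}g_i$. The loss is $\operatorname{tr}[(I-\hat Q)V\Gamma V^\top]$.

The parameter belongs to $\Theta$ if $\beta^2\le c\epsilon^{1/4}$. By Gaussian concentration, this fails with probability at most
$$C\exp(-c\epsilon^{1/4}/\sigma^2)\le C\exp(-c\nu^{1/4}).$$
The loss is at most $C\lambda^2(1+\beta)^{2D}$. Let $\mathbb E_*$ denote the posterior expectation, and put $\Sigma_*=\mathbb E_*[V\Gamma V^\top]$. The Cauchy–Schwarz inequality gives
$$\sup_\Theta\operatorname{Leak}(\hat Q)\ge\mathbb E\operatorname{tr}[(I-\hat Q)\Sigma_*]-C\lambda^2e^{-c\nu^{1/4}}. \tag{A1}$$
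Since $\epsilon\ge1/\nu$, the last term is at most $C\epsilon^{1/4}\lambda^2\nu^{-D}\le C\epsilon^{1/4}c_N$.

Use the coordinates $\theta_d=B_d(n\Gamma_d)^{1/2}$. Write $x=(x_i)_{i=1}^n$ and $f(\theta)=(Vg_i)_{i=1}^n$. The posterior density is proportional to $e^{-\Phi}$, where
$$\Phi(\theta)=\frac12\|x-f(\theta)\|^2+\frac1{2\sigma^2}\sum_d\|B_d\|_F^2 .$$
The function $\Phi$ is a polynomial bounded below by a positive definite quadratic form. This justifies every integration by parts below.

Let $\partial_J$ be the vector of all mixed derivatives that take exactly one coordinate from each $\theta_d$, $d\in J$. Define the scores
$$h_J=(-1)^{|J|}e^{\Phi}\partial_Je^{-\Phi},$$
so that $h_\emptyset=1$. Stack them into a vector $h$, and let $K=\mathbb E_*hh^\top$. For nonempty $A,A'\subseteq[D]$, let $\Phi_{A,A'}$ be the matrix $\partial_A\partial_{A'}^\top\Phi$.

### A.2 | The scores are nearly orthonormal

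**Lemma 1.** *The block $K_{J,J'}$ is a sum over the partitions of the disjoint union $J\sqcup J'$ in which every part meets both $J$ and $J'$. A partition with parts $A_l\sqcup A_l'$ contributes $\mathbb E_*\bigotimes_l\Phi_{A_l,A_l'}$, with rows and columns arranged by mode.*

*Proof.* Put $\Psi(\theta,u,v)=\exp\{\Phi(\theta)-\Phi(\theta-u)-\Phi(\theta-v)\}$. Applying $\partial_J$ in $u$ and $\partial_{J'}^\top$ in $v$ at $u=v=0$ gives $h_Jh_{J'}^\top e^{-\Phi}$.

Apply the same derivatives to $\Psi(\theta+u+v,u,v)$. By the chain rule, the result changes only by $\theta$-derivatives of polynomials times $e^{-\Phi}$, and these integrate to zero. Moreover, $\Psi(\theta+u+v,u,v)=e^{-\Phi(\theta)}e^{\psi}$ with
$$\psi=\Phi(\theta+u+v)-\Phi(\theta+u)-\Phi(\theta+v)+\Phi(\theta).$$
Thus $K_{J,J'}$ is the posterior mean of the corresponding derivative of $e^\psi$. Expand this derivative over partitions by Faà di Bruno's formula. Since $\psi$ vanishes when $u=0$ or $v=0$, only parts that meet both $J$ and $J'$ contribute. For those parts, the derivative of $\psi$ at zero equals that of $\Phi$. ∎

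**Lemma 2.** $\mathbb E\|K-I\|\le C\epsilon^{1/4}$.

*Proof.* We show that, under the joint law of $\theta$ and $x$,
$$\Phi_{\{d\},\{d\}}=I+O_L(\epsilon^{1/4}),\qquad \Phi_{A,A'}=O_L(\epsilon^{1/4})\ \text{ for all other pairs}. \tag{A2}$$
This suffices. In Lemma 1, the partition that pairs each mode with itself occurs exactly when $J=J'$, and its Kronecker product is $I+O_L(\epsilon^{1/4})$. Every other partition contains a small factor. Operator norms multiply under Kronecker products, so Hölder's and Jensen's inequalities give the lemma.

Let $\mathcal I=A\sqcup A'$ and $k=|\mathcal I|\ge2$. Under the joint law, $w=x-f(\theta)$ is standard Gaussian and independent of $\theta$. By Leibniz's rule, the likelihood part of $\Phi_{A,A'}$ is
$$-\langle w,\partial_{\mathcal I}f\rangle+\frac12\sum_{\substack{\mathcal I_1\sqcup\mathcal I_2=\mathcal I\\ \mathcal I_1,\mathcal I_2\neq\emptyset}}\langle\partial_{\mathcal I_1}f,\partial_{\mathcal I_2}f\rangle. \tag{A3}$$
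Expand
$$f=\sum_{j_1,\dots,j_D}\gamma_j\otimes\bigotimes_dV_de_{j_d},$$
where $\gamma_j\in\mathbb R^n$ lists one entry of the $n$ cores, so that $\|\gamma_j\|^2\le\kappa\nu$. Differentiating in entry $(a,b)$ of $\theta_d$ replaces $V_de_{j_d}$ by $[(n\Gamma_d)^{-1/2}]_{bj_d}\,e_{r_d+a}$. The coefficient is $O(\nu^{-1/2})$ and does not depend on $a$. Differentiating twice in one mode gives zero. The indices $b$ and $j$ take boundedly many values, so we fix them and bound the matrices indexed by the $a$'s.

*The noise term.* It vanishes unless $A\cap A'=\emptyset$. In that case, given $\theta$, it is a $q_A\times q_{A'}$ matrix of i.i.d. centred Gaussians with standard deviation at most $C\nu^{(1-k)/2}(1+\beta)^D$. Both dimensions are at most $p^{k-1}$. Its norm is therefore $O_L(\epsilon^{(k-1)/2})$.

*The inner products.* Each one factors over the modes. A mode in $A\cap A'$ must be differentiated once in each argument, and it gives an identity matrix between a row index and a column index. A mode in exactly one of $A,A'$ gives a column of $B_d$ or its transpose. Any other mode gives a scalar of size at most $1+\beta^2$. The norm is therefore at most
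$$C\nu^{1-k/2}\beta^{|A\triangle A'|}(1+\beta^2)^D.$$
This is $O_L(\epsilon^{1/4})$ unless $A=A'=\{d\}$. In that case, the second term of (A3) equals
$$I_{q_d}\otimes(n\Gamma_d)^{-1/2}\Big(\sum_i\mathcal G_i^{(d)}V_{-d}^\top V_{-d}\mathcal G_i^{(d)\top}\Big)(n\Gamma_d)^{-1/2}=I+O_L(\epsilon^{1/2}).$$

*The prior term.* It appears only when $A=A'=\{d\}$, and its norm is at most $C/(\nu\sigma^2)=C\epsilon^{1/2}$.

These three bounds prove (A2). ∎

### A.3 | Proofs of Theorems 1 and 3

Let
$$T=\bigotimes_d\begin{pmatrix}I&0\\B_d&I\end{pmatrix},\qquad \bar T=\mathbb E_*T,\qquad \zeta=2\|\bar T-I\|+\|K-I\|.$$
Lemma 2 and the bound on $\beta$ give $\mathbb E\zeta\le C\epsilon^{1/4}$.

The $d$th factor of $T$ maps $V_d(0)$ to $V_d(\theta)$ and fixes every derivative of $V_d$. Hence $\partial V(\theta)=T\,\partial V(0)$ for each component $\partial$ of each $\partial_J$, including $J=\emptyset$.

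For a polynomial $\varphi$, integration by parts gives $\mathbb E_*[\varphi h_J]=\mathbb E_*\partial_J\varphi$. By the Cauchy–Schwarz inequality,
$$\|K\|\,\mathbb E_*\varphi^2\ge\|\mathbb E_*[\varphi h]\|^2=\sum_J\|\mathbb E_*\partial_J\varphi\|^2.$$
Apply this to each coordinate of $z^\top V\Gamma^{1/2}$, for $z\in\mathbb R^N$, and add the results. By (4), the sum of $\partial V(0)\,\Gamma\,\partial V(0)^\top$ over the components of $\partial_J$ is $I_{q_J}\otimes M_J$. It is supported on the coordinates whose mode-$d$ index exceeds $r_d$ exactly for $d\in J$. These supports partition the pixels, so
$$\Sigma_*\succeq\|K\|^{-1}\,\bar T\Sigma_0\bar T^\top. \tag{A4}$$

*Proof of Theorem 1.* By (A4) and the Courant–Fischer theorem, the $j$th largest eigenvalue of $\Sigma_*$ satisfies
$$\operatorname{eig}_j(\Sigma_*)\ge\frac{(1-\|\bar T-I\|)_+^2}{1+\|K-I\|}\,c_j\ge(1-\zeta)c_j\qquad\text{for all }j. \tag{A5}$$
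Ky Fan's inequality gives $\operatorname{tr}[(I-\hat Q)\Sigma_*]\ge(1-\zeta)F(m)$. Now use (A1) and $F(m)\ge c_N$. ∎

*Proof of Theorem 3.* Let $\Sigma_1\preceq\Sigma_0$ consist of the blocks with $|J|=1$. By (5), $\operatorname{tr}\Sigma_1\le Cp/n$. Expanding $\|(I-\hat Q)\bar T\Sigma_1^{1/2}\|_F^2$ around $\bar T=I$ and using (A4), we get
$$\operatorname{tr}[(I-\hat Q)\Sigma_*]\ge\operatorname{tr}[(I-\hat Q)\Sigma_1]-\zeta\operatorname{tr}\Sigma_1.$$
If $\hat Q=\bigotimes_dP_d$, then $I-\hat Q\succeq(I-P_d)\otimes I$ for each $d$. The block $\{d\}$ therefore contributes at least $(q_d-k_d)_+\operatorname{tr}M_{\{d\}}$ to the first term on the right. Conclude by (5) and (A1). ∎

## APPENDIX B | PROOFS OF THEOREM 2 AND COROLLARY 1

For Theorem 2, we argue along an arbitrary sequence of parameters in $\Theta$. Replacing $\Gamma$ by $n^{-1}\sum_ig_ig_i^\top$ changes all the $c_j$ by factors that are uniformly $1+o(1)$. We may thus assume that the two matrices are equal. Put $\Pi_d=U_dU_d^\top$ and $\Delta_d=U_d^\top\hat\Pi_d^\perp U_d$.

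**Lemma 3.** *For each estimator in Theorem 2,*
$$\Delta_d=O_L(\epsilon),\qquad \Delta_d=q_d(n\Gamma_d)^{-1}+o_P(\epsilon).$$
*After an orthogonal change of the columns of each $\hat U_d$, we also have $\hat U_d^\top U_d=I+o_P(1)$ and $\hat\Gamma=\Gamma+o_P(\lambda^2)$.*

*Proof.* *Step 1: noise bounds.* Let $t=\sqrt{p\nu}=\nu\sqrt\epsilon$ and $Z=\sum_iw_ig_i^\top$. Define $E$ and $R$ by
$$E=\sum_ix_ix_i^\top-nI-nU\Gamma U^\top=ZU^\top+UZ^\top+R.$$
For an $N\times N$ matrix $H$, let $|H|$ be the supremum of $|a^\top Hb|$ over unit product vectors $a=\bigotimes_da_d$ and $b=\bigotimes_db_d$. By multilinearity, $|H|$ is at most twice the maximum over a fixed net of $e^{Cp}$ pairs.

For fixed $a,b$, the variables $a^\top ZU^\top b$ and $\sum_i(a^\top s_i)(b^\top w_i)$ are centred Gaussians with variances at most $C\nu$ and $\delta t$. The variable $\sum_i\{(a^\top w_i)(b^\top w_i)-a^\top b\}$ is a sum of independent centred subexponential variables. The remaining terms of $R$ are bounded by (2). Gaussian and Bernstein tail bounds, with a union bound, give
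$$|E|=O_L(t),\qquad |R|=O_L\big(\sqrt{np}+p+\delta t+\sqrt{p\delta t}\big). \tag{B1}$$
The second bound is $o(t)$, because $\sqrt{np}/t=1/\lambda$ and $p/t=\sqrt\epsilon$.

The same termwise bounds hold for the operator norms of the partial traces, with one exception. The term $\sum_i\mathcal W_i^{(d)}\mathcal W_i^{(d)\top}-(nN/p_d)I$ has norm at most
$$C\big(\sqrt{nN(1+u/p)}+p+u\big) \tag{B2}$$
with probability at least $1-2e^{-u}$, for every $u>0$ (Vershynin, 2018, Theorem 4.6.1).

*Step 2: the pilot.* Let $\eta=\max_d\|\tilde\Pi_d-\Pi_d\|$. We claim that $\mathbb P(\eta>\eta_0)=O(\epsilon^\ell)$ for all fixed $\eta_0,\ell>0$.

For least squares, comparison with the true projections gives
$$c\nu\eta^2\le n\operatorname{tr}[(I-\tilde\Pi)U\Gamma U^\top]\le\operatorname{tr}[(\tilde\Pi-\Pi)E]\le2r|E|.$$
The claim follows from (B1) and Markov's inequality.

For mode-wise PCA, the Davis–Kahan theorem gives $\eta\le C\max_d\|\operatorname{tr}_{-d}E\|/\nu$. All terms other than the one in (B2) are $O_L(t)$. In (B2), take $u=\ell\log\nu$ and put $\rho=N/(n\lambda^4)\to0$. The bound is $o(\nu)$ provided that $\rho(\log\nu)/p\to0$. This is clear when $\log\nu\le p$. Otherwise it follows from $\rho\le N/\nu\le(\log\nu)^D/\nu$. Since $\nu^{-\ell}\le\epsilon^\ell$, the claim holds.

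*Step 3: the projected estimator.* Up to a multiple of the identity, the matrix that defines $\hat U_d$ is $U_dH_dU_d^\top+E_d$, where
$$0\preceq H_d=n\Gamma_d+O(\eta\nu),\qquad E_d=\operatorname{tr}_{-d}[(I\otimes\tilde\Pi_{-d})E],\qquad \|E_d\|\le r|E|.$$
This matrix commutes with $\hat\Pi_d^\perp$. By Weyl's inequality, its eigenvalues on the range of $\hat\Pi_d^\perp$ have modulus at most $\|E_d\|$. Therefore
$$\|\hat\Pi_d^\perp U_dH_d+\hat\Pi_d^\perp E_dU_d\|\le\|E_d\|\,\|\hat\Pi_d^\perp U_d\|. \tag{B3}$$
For each $\ell$, both $\eta$ and $|E|/\nu$ are below a small constant outside an event of probability $O(\epsilon^\ell)$. Then (B3) gives $\|\hat\Pi_d^\perp U_d\|\le C|E|/\nu$. On the exceptional event, this norm is at most one. Hence $\Delta_d=O_L(\epsilon)$. Using (B3) again,
$$\hat\Pi_d^\perp U_d=-(I-\Pi_d)E_dU_d(n\Gamma_d)^{-1}+o_P(\sqrt\epsilon).$$

By telescoping, $\tilde\Pi_{-d}-\Pi_{-d}$ is a combination of boundedly many matrices $bb^\top$, with unit product vectors $b$ and coefficients of size at most $\eta$. Replacing $\tilde\Pi_{-d}$ by $\Pi_{-d}$ thus changes $E_d$ by $O(\eta|E|)=o_P(t)$. The contribution of $R$ is $o_P(t)$, and that of $UZ^\top$ is annihilated by $I-\Pi_d$. Consequently,
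$$(I-\Pi_d)E_dU_d=Z_d+o_P(t),\qquad Z_d=(I-\Pi_d)\sum_i\mathcal W_i^{(d)}U_{-d}\mathcal G_i^{(d)\top}.$$
The matrix $Z_d^\top Z_d$ is Wishart with $q_d$ degrees of freedom and scale $n\Gamma_d$. It equals $q_dn\Gamma_d+o_P(p\nu)$, which gives the expansion of $\Delta_d$.

If $p\lambda^2/N\to\infty$, then $\sqrt{nN}=o(t)$. Step 1 then gives $\operatorname{tr}_{-d}E=O_L(t)$ and $\operatorname{tr}_{-d}R=o_P(t)$. The argument therefore applies to unprojected PCA, with $H_d=n\Gamma_d$, $E_d=\operatorname{tr}_{-d}E$ and $\|E_d\|$ in place of $|E|$.

Finally, $\Delta_d=o_P(1)$ gives the claim about $\hat U_d^\top U_d$. The claim about $\hat\Gamma$ follows from
$$\hat\Gamma=\hat U^\top U\Gamma U^\top\hat U+I+n^{-1}\hat U^\top E\hat U,\qquad\|\hat U^\top E\hat U\|\le r|E|.\qquad∎$$

*Proof of Theorem 2.* The layers are unchanged if we transform the columns of the $\hat U_d$ and the eigenvectors $v$ together. The pervasive energy in a layer is
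$$e_{J,v}=\operatorname{tr}[\hat Q_{J,v}U\Omega U^\top]=\operatorname{tr}\Big[\Big(\bigotimes_{d\in J}\Delta_d\otimes\tilde v\tilde v^\top\Big)\Omega\Big],\qquad \tilde v=U_{J^c}^\top\hat U_{J^c}v.$$
By Lemma 3 and (4), $e_{J,v}=(1+o_P(1))\,q_J\,v^\top M_Jv$, uniformly over unit vectors $v$. Also $\hat M_J=M_J+o_P(\lambda^2\nu^{-|J|})$. Let $v$ be the $l$th eigenvector of $\hat M_J$. By Weyl's inequality, its eigenvalue and $e_{J,v}/q_J$ both equal $1+o_P(1)$ times the $l$th eigenvalue of $M_J$.

Let $\Lambda_m$ be the leak of $\hat Q_m$ given the training sample. Deleting a uniformly random $j$-dimensional subspace of a layer removes, on average, the fraction $j/q_J$ of its energy. So $\Lambda_m$ is the sum of $e_{J,v}/q_J$ over the retained dimensions. Since $\nu\to\infty$, the deletion order agrees with the order of the estimated eigenvalues with probability tending to one. There are boundedly many layers, and hence
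$$\max_{m<N}|\Lambda_m/F(m)-1|=o_P(1).$$

It remains to take expectations. Put $\xi=1+\max_d\|\Delta_d\|/\epsilon$. We always have $e_{J,v}/q_J\le C\xi^D\lambda^2\nu^{-|J|}$. The layers are sorted first by $|J|$, so for large $\nu$ the sums $\Lambda_m$ and $F(m)$ have the same number of terms at each level $|J|$. Therefore $\max_m\Lambda_m/F(m)\le C\xi^D$, which is uniformly integrable by Lemma 3. This proves the displayed limit, and the minimax statement follows from Theorem 1. ∎

*Proof of Corollary 1.* For the upper bound, use (7) and Theorem 2 with $m=\#\{j:c_j>\tau\}$. If $m=N$, the leak is zero.

For the lower bound, use the prior of Appendix A. For any projection $Q$, Ky Fan's inequality and (A5) give
$$\operatorname{tr}[(I-Q)\Sigma_*]+\tau\operatorname{rank}Q\ge\sum_j\min\{\operatorname{eig}_j(\Sigma_*),\tau\}\ge(1-\zeta)\sum_j\min(c_j,\tau).$$
As in (A1), parameters outside $\Theta$ contribute at most $C(\lambda^2+N)e^{-c\nu^{1/4}}$. This is $o(\nu^{-D})$, because $\lambda^2\le\nu$ and $N\le\nu^D$. It is negligible, since $\sum_j\min(c_j,\tau)\ge\min(c_1,\tau)\ge\nu^{-D}$ eventually. ∎
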